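# Minimax Rényi Redundancy Rates of Mixing Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete memoryless sources, the penalty for universality under Campbell's exponential cost is logarithmic in the blocklength. We show that for mixing sources it can be linear, and we find its exact minimax value per letter, in the limsup sense. The sources are stationary with a finite alphabet. They are either φ-mixing at a given geometric rate, or β-mixing at a given rate that satisfies a monotonicity condition. For the same classes we find the per-letter minimax Rényi divergence of every order above one, including the minimax regret, and the optimal rate of universal fixed-length coding with a prescribed error exponent. All three limits are explicit functions of one constant of the class, and all are attained through the Lempel–Ziv code.

## I. Introduction

When a lossless code is judged by its expected length, ignorance of the source costs nothing to first order: the Lempel–Ziv code [1] attains the entropy rate of every stationary ergodic source on a finite alphabet. A risk-averse user also cares about rare, long codewords. For such a user, Campbell [2] proposed the cost

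$$\frac1\lambda\ln\mathbb E\big[Q_n(Y^n)^{-\lambda}\big],\qquad \lambda>0,\tag{1}$$

where $\ln(1/Q_n)$ is the length function in nats. The minimum of (1) is the Rényi entropy $H_{1/(1+\lambda)}(Y^n)$. Sundaresan [3] identified the excess over this minimum as a Rényi divergence between scaled distributions.

Yagli, Altuğ and Verdú [4] solved the resulting minimax problem for memoryless sources on $k$ letters. They showed that the minimax Sundaresan divergence equals the minimax Rényi divergence of order $1+\lambda$, and that both are

$$\frac{k-1}{2}\ln\frac{n}{2\pi(1+\lambda)^{1/\lambda}}+\ln\frac{\Gamma^k(1/2)}{\Gamma(k/2)}+o(1).\tag{2}$$

Thus risk aversion affects only the constant term. The penalty per letter also vanishes for unifilar sources, by Merhav [5], and for hidden Markov sources, by Merhav and Cohen [6]. Likewise, one fixed-length code attains the optimal error exponent of every memoryless source [7]. For a known source with more general memory, the limiting cost is studied in [8], [9].

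Less is known about classes defined only by how fast the source forgets its past. Shields [10] showed that the expected redundancy per letter of ergodic sources vanishes at no universal speed. Bryc and Dembo [11] proved a large deviation principle under sufficiently fast mixing, and showed that geometric φ-mixing is not enough. Neither result quantifies what a risk-averse user pays.

We determine that price. To each class we attach a constant $s\in[0,\infty]$. For sources with $\phi(m)=O(e^{-cm})$ it is $s=(\ln k)/c$, and for β-mixing sources with a regular rate it is given in (7). Per letter, the minimax Sundaresan and Rényi divergences are, respectively,

$$\frac{\lambda s}{1+\lambda s}\ln k\qquad\text{and}\qquad\frac{(s-1/\lambda)^+}{1+s}\ln k.\tag{3}$$

The two quantities that coincide in (2) therefore differ at first order whenever $0<s<\infty$, and the second has a phase transition at $\lambda=1/s$.

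The constant $s$ is an exchange rate between reliability and redundancy. Consider the sources in the class that, when known, can be encoded at fixed rate $R\in(0,\ln k)$ with error exponent $E>0$. A single code with exponent $E$ for all of them requires exactly the rate

$$\min\{R+sE,\ \ln k\}.\tag{4}$$

Section II gives the definitions. Section III states the results and outlines their proofs, which appear in Section IV. The Appendices contain the supporting lemmas.

## II. Notation and Definitions

A *source* is a stationary process $(Y_t)_{t\in\mathbb Z}$ on $\mathcal Y=\{1,\dots,k\}$, $k\ge2$. We write $P(y)$ for the probability of a word $y$, and $\operatorname{rank}(y)$ for its position when the words of its length are listed by decreasing probability. Thus $\operatorname{rank}(y)\le1/P(y)$. Total variation distance is $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

For $m\ge0$, the mixing coefficients [12] across a gap of $m$ letters are

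$$\phi(m)=\operatorname{ess\,sup}\big\|P_{Y_{m+1}^\infty|Y_{-\infty}^0}-P_{Y_{m+1}^\infty}\big\|,\qquad \beta(m)=\mathbb E\big\|P_{Y_{m+1}^\infty|Y_{-\infty}^0}-P_{Y_{m+1}^\infty}\big\|.\tag{5}$$

We consider two kinds of *mixing class*. In both, the constant $C\ge1$ may depend on the source.

For $c\in(0,\infty)$, the class $\Phi(c)$ consists of the sources with $\phi(m)\le Ce^{-cm}$ for all $m$. Its constant is

$$s=\frac{\ln k}{c}.\tag{6}$$

Let $u$ be positive, continuous and increasing to infinity, and assume that $\omega(x)=u(x)/(x\ln x)$ is eventually monotone. The class $\mathcal B(u)$ consists of the sources with $\beta(m)\le Ce^{-u(m)}$ for all $m$. Its constant is

$$s=\sigma\log_2k,\qquad \sigma=\limsup_{n\to\infty}\int_{\ln n}^{n}\frac{dx}{u(x)}.\tag{7}$$

We put $\tau=s/\ln k$ and $\bar u(x)=u(x)/x$. If $\omega$ is eventually bounded, then $\sigma=\infty$. Otherwise $\omega$ and $\bar u$ eventually increase to infinity, and for each fixed $K>1$,

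$$\int_x^{x^K}\frac{dy}{u(y)}\le\frac{\ln K}{\omega(x)}\longrightarrow0\qquad(x\to\infty).\tag{8}$$

For $\lambda\in(0,\infty)$, let

$$\alpha=\frac1{1+\lambda},\qquad \Sigma(P)=\sum_yP(y)^\alpha,\qquad H_\alpha(P)=\frac{\ln\Sigma(P)}{1-\alpha}.$$

The Rényi divergence is $D_{1+\lambda}(P\|Q)=\frac1\lambda\ln\sum P^{1+\lambda}Q^{-\lambda}$, and $D_\infty(P\|Q)=\max\ln(P/Q)$.

A *code* is a sequence of distributions $Q_n$ on $\mathcal Y^n$. For a class $\mathcal P$, define

$$\mathsf S_\lambda=\inf_{(Q_n)}\sup_{P\in\mathcal P}\limsup_{n\to\infty}\frac1n\Big(\frac1\lambda\ln\mathbb E\big[Q_n(Y^n)^{-\lambda}\big]-H_\alpha(Y^n)\Big),\tag{9}$$

$$\mathsf D_\lambda=\inf_{(Q_n)}\sup_{P\in\mathcal P}\limsup_{n\to\infty}\frac1nD_{1+\lambda}(P_{Y^n}\|Q_n).\tag{10}$$

The expression in parentheses in (9) equals $D_{1+\lambda}(\widetilde P_{Y^n}\|Q_n)$, where $\widetilde P=P^\alpha/\Sigma(P)$. Since scaling is a bijection, (9) is the minimax Sundaresan divergence per letter.

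A *fixed-length code* is a sequence of nonempty sets $A_n\subset\mathcal Y^n$. Its rate is $\limsup\frac1n\ln|A_n|$, and its exponent on a source is $\liminf-\frac1n\ln\mathbb P[Y^n\notin A_n]$. The pair $(R,E)$ is *achievable* for a source if some such code has rate at most $R$ and exponent at least $E$. Let $\mathsf F(R,E)$ be the infimum of the rates of the fixed-length codes that have exponent at least $E$ on every source in $\mathcal P$ for which $(R,E)$ is achievable.

## III. Statement of the Results

In the three theorems, $\mathcal P$ is one of the classes $\Phi(c)$ or $\mathcal B(u)$ of Section II, and $s$ is its constant. When $s=\infty$, each right side is read as $\ln k$.

**Theorem 1** (*Minimax Redundancy in Campbell's Setting*). For every $\lambda\in(0,\infty)$,

$$\mathsf S_\lambda=\frac{\lambda s}{1+\lambda s}\ln k.$$

**Theorem 2** (*Minimax Rényi Divergence*). For every $\lambda\in(0,\infty]$,

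$$\mathsf D_\lambda=\frac{(s-1/\lambda)^+}{1+s}\ln k.$$

In particular, the minimax regret per letter is $\frac{s}{1+s}\ln k$.

**Theorem 3** (*Universal Fixed-Length Coding*). For every $R\in(0,\ln k)$ and $E\in(0,\infty)$,

$$\mathsf F(R,E)=\min\{R+sE,\ \ln k\}.$$

The Lempel–Ziv code, which depends on neither $\lambda$ nor the class, attains the infima in Theorems 1 and 2. Thresholding its length attains every rate above the value in Theorem 3.

In [4] the source is chosen separately at each blocklength. That formulation gives the same values in Theorems 1 and 2, provided $C$ is fixed first and sent to infinity after $n$. Indeed, our upper bounds are uniform for fixed $C$, and the constant $C$ in our lower bounds does not depend on the code.

**Example** (*Binary Sources*). For $k=2$ and $\phi(m)=O(2^{-m})$ we have $s=1$. At $\lambda=1$, the minimax Rényi divergence per letter is zero, while the minimax redundancy in Campbell's setting is half a bit per letter.

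**Example** (*β-Mixing Rates*). The rates $u(x)=cx$ and $u(x)\sim x\ln x$ give $s=\infty$, while $u(x)\sim x(\ln x)^2$ gives $s=0$. Let $u_0(x)=x\cdot\ln x\cdot\ln\ln x\cdots$, where only the iterated logarithms exceeding $1$ are kept, as in Rissanen's prior on the integers [13]. Since $u_0(e^y)=e^yu_0(y)$ for $y\ge1$, the rate $u=u_0/\theta$ has $\sigma=\theta$. Hence every value of $s$ occurs.

We prove each theorem in two parts. For the converse, we hide in the source a rare set of words on which the given code performs badly. The set is built from a linear code whose redundancy is large, but whose parity checks are almost invisible across any gap. The link between dual weights and independence is classical [14]; here the weight must grow with the gap at precisely the right speed.

For achievability, we decouple the source by skipping letters. Dyadic decoupling of this kind appears in [11] and in Merlevède, Peligrad and Rio [15]. To obtain the exact constant, we let each gap depend on the probability of the event under study. For instance, in $\Phi(c)$ an event of probability $e^{-t}$ calls for skipping $t/c$ letters, which cost $st$ nats to describe. In both parts we treat $\Phi(c)$ first, since it involves only one scale.

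## IV. Proofs

### A. Proof of the Converses of Theorems 1–3

The source will be a function of a stationary hidden process $Z$, which is a perturbation of a memoryless process with letter distribution $\mu$. We use two models.

*Model I.* Fix $\lambda\in(0,\infty)$ and an integer $d\ge2$. The hidden alphabet is $\{*\}\cup\mathcal Y^d$, with $\mu(z)=d^{-1}k^{-d(1+\lambda)}$ for $z\in\mathcal Y^d$. Let $t'$ be the last time in $(t-d,t]$ with $Z_{t'}\ne*$. Then $Y_t$ is letter number $t-t'+1$ of $Z_{t'}$. If there is no such time, $Y_t=1$.

If $d$ divides $n$, the *lift* $\hat y$ of $y\in\mathcal Y^n$ has the successive $d$-letter pieces of $y$ at times $1,d+1,\dots$, and $*$ elsewhere. Thus $Z^n=\hat y$ forces $Y^n=y$. Define $a$ by $\mu^n(\hat y)=(ke^a)^{-n}$. Then $a\ge\lambda\ln k$ and $\Sigma(\mu)\le1+d^{-\alpha}$, and

$$a\to\lambda\ln k,\qquad H_\alpha(\mu)\to0\qquad(d\to\infty).\tag{11}$$

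*Model II.* Here $Y=Z$, $\mu$ is uniform on $\mathcal Y$, $\hat y=y$, $d=1$ and $a=\ln k$.

**Proposition 1.** Fix a model, $\rho>1/(1+a\tau)$, $\epsilon>0$ and a code $(Q_n)$. There is a source in $\mathcal P$, with $C$ independent of the code, such that for infinitely many $n$ some distribution $\pi_n$ on $\mathcal Y^n$ satisfies

$$P_{Y^n}\ge e^{-(a\rho+\epsilon)n}\pi_n,\qquad \sum_y\pi_n(y)Q_n(y)\le2n^2k^{-n}.\tag{12}$$

In Model II, $\pi_n$ is a point mass. In Model I,

$$\limsup_{n\to\infty}\tfrac1nH_\alpha(Y^n)\le H_\alpha(\mu)+\epsilon.\tag{13}$$

We first deduce the converses.

*Theorem 1.* Use Model I. By (12) and Jensen's inequality, the cost (1) is at least $n\ln k-\ln(2n^2)-(a\rho+\epsilon)n/\lambda$ infinitely often. By (13),

$$\mathsf S_\lambda\ge\ln k-\frac{a\rho+\epsilon}{\lambda}-H_\alpha(\mu)-\epsilon.$$

Let $\epsilon\downarrow0$, $\rho\downarrow1/(1+a\tau)$ and $d\to\infty$. By (11), the right side tends to $\ln k-(\ln k)/(1+\lambda s)$.

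*Theorem 2.* Use Model II, and let $y$ be the atom of $\pi_n$. Then

$$D_{1+\lambda}(P_{Y^n}\|Q_n)\ge(1+1/\lambda)\ln P(y)-\ln Q_n(y).$$

Letting $\epsilon\downarrow0$ and $\rho\downarrow1/(1+s)$ gives $\mathsf D_\lambda\ge\big(1-\frac{1+1/\lambda}{1+s}\big)\ln k$. Also $\mathsf D_\lambda\ge0$.

*Theorem 3.* Let $(A_n)$ have rate $R'<\min\{R+sE,\ln k\}$. Choose $\theta\in(0,1)$ and $\lambda>E/R$ with

$$R'<\theta\ln k<E(1/\lambda+s).$$

By (11), we can choose $d,\rho,\epsilon$ in Model I so that $\theta(a\rho+\epsilon)<E$ and $H_\alpha(\mu)+\epsilon<R-E/\lambda$. Apply Proposition 1 with $Q_n$ uniform on the $n$-letter prefixes of $A_{\lceil n/\theta\rceil}$.

Since $\operatorname{rank}\le1/\widetilde P$, we have Arıkan's bound $\mathbb E[\operatorname{rank}(Y^n)^\lambda]\le e^{\lambda H_\alpha(Y^n)}$ [16]. Markov's inequality and (13) then show that $(R,E)$ is achievable for the source.

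By (12), the set of prefixes has $\pi_n$-probability at most $2n^2k^{-n}|A_{\lceil n/\theta\rceil}|$, which tends to zero. So $A_{\lceil n/\theta\rceil}$ has error probability at least $\frac12e^{-(a\rho+\epsilon)n}$ infinitely often. The exponent of $(A_n)$ is therefore at most $\theta(a\rho+\epsilon)<E$. ∎

### B. Frames

If $\rho\ge1$, Proposition 1 holds with $Z$ memoryless: take $\pi_n$ uniform in Model I, and concentrated on a minimizer of $Q_n$ in Model II. From now on let $\rho<1$, so that $\tau>0$.

Let $b$ be a large multiple of $d$, and put

$$q=2^{\lfloor\sqrt b\rfloor},\qquad h_1=\Big\lceil\frac{ab}{\ln q}\Big\rceil,\qquad h_2=\Big\lfloor\frac{b\ln k}{\ln q}\Big\rfloor\ \text{in Model I},\qquad h_2=0\ \text{in Model II}.$$

Fix an injection $\iota:\mathbb F_q^{h_2}\to\mathcal Y^b$ and words $y^*_1,y^*_2,\ldots\in\mathcal Y^b$. Let $\chi_x(v)$ be the lift of $\iota(v)+y^*_x$, with letterwise addition modulo $k$. Let $\nu_x$ be the law of $\chi_x(V)$ for uniform $V$.

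With $p_0=q^{-h_1-1}$, the choice of $h_1,h_2$ gives $p_0\nu_x\le\mu^b$ in both models. Hence

$$\mu'_x=\frac{\mu^b-p_0\nu_x}{1-p_0}\le2\mu^b\tag{14}$$

is a probability distribution.

Given a linear code $\mathcal C$ over $\mathbb F_q$, draw $h_1+h_2$ independent uniform codewords. At coordinate $x$, their entries form a *symbol* $(U_x,V_x)\in\mathbb F_q^{h_1}\times\mathbb F_q^{h_2}$. Coordinate $x$ is *flagged* if $U_x=0$ and an independent coin of bias $1/q$ succeeds.

The *frame* is a hidden string with one block of length $b$ for each coordinate. A flagged block equals $\chi_x(V_x)$. The other blocks are drawn independently from $\mu'_x$. Denote the law of the frame by $G$. By (14), independent uniform symbols would produce a memoryless string with letter distribution $\mu$.

Suppose that the projection of $\mathcal C$ on its first $N$ coordinates has dimension at most $\rho N$, and let $n=Nb$. All these coordinates are flagged with probability at least

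$$q^{-N-h_1\rho N}\ge e^{-(a\rho+2/\sqrt b)n}.\tag{15}$$

On that event the frame begins with the lift of $(\iota(V_x)+y_x^*)_{x\le N}$. Let $\pi_n$ be the law of this word, which is independent of the flags. It is a point mass in Model II.

If the $y^*_x$ are chosen independently and uniformly, then $\sum_y\pi_n(y)Q_n(y)$ has mean $k^{-n}$. Since $\sum n^{-2}<2$, some choice gives the second inequality in (12) for all such $N$ at once. We fix that choice. None of the estimates below depends on it.

### C. Proof of Proposition 1 for $\Phi(c)$

We may take $\rho$ rational. Choose $\rho_1\in(1/(1+a/c),\rho)$ and an integer $B$ with $\rho B$ integral. Group the coordinates into *periods* of $B$. Use the infinite frame built on the tree code of Lemma 3 in Appendix B. Its projection on the first $j$ periods has dimension $\rho Bj$.

Condition on all the variables of periods $1,\dots,i$. We claim that the part of the frame after period $i+g$ is within $C'e^{-cgBb}$ of the memoryless law, uniformly in $i$ and in the conditioning.

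For $j\ge i+g$, let $\mathcal L_j$ be the law of that part when the checks are imposed only through period $j$ and all later symbols are independent and uniform. Then $\mathcal L_{i+g}$ is the memoryless law, and $\mathcal L_j$ agrees with the true law through period $j$.

Compare $\mathcal L_j$ with $\mathcal L_{j-1}$ on periods $i+g+1,\dots,j$, and put $D=j-i$. A linear constraint that holds for the former but not for the latter comes from a combination of checks that involves period $j$ and vanishes on periods $i+1,\dots,i+g$. By Lemma 3, its weight after period $i$ exceeds $\rho_1BD$. That weight is also at most $B(D-g)$. So no such constraint exists unless $D>g/(1-\rho_1)$, and Lemma 1 in Appendix A gives

$$\sum_{j>i+g}\|\mathcal L_j-\mathcal L_{j-1}\|\le\sum_{D>g/(1-\rho_1)}2^{BD}e^{-ab(\rho_1BD-1)}\le C'e^{-cgBb}.\tag{16}$$

The last step holds for large $b$ because $a\rho_1/(1-\rho_1)>c$. This proves the claim.

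To obtain a stationary process, declare each time a *restart* independently with probability $p$. From each restart until the next, $Z$ follows a fresh independent frame.

Condition on the restarts up to time $0$, on the earlier frames, and on the current frame through the period containing time $0$. By (16) with $g=\lfloor m/(Bb)\rfloor-1$, replacing the current frame after time $m$ by a memoryless string changes the law by $O(e^{-cm})$. After this replacement, the law of $Z_{m+1}^\infty$ does not depend on the conditioning. Hence $Z$ has $\phi(m)=O(e^{-cm})$, and so does $Y$.

With probability $p(1-p)^{n-1}$, the string $Z^n$ is the beginning of a frame. Together with (15), this gives (12) for small $p$, large $b$, and all large multiples $n$ of $Bb$.

For (13), condition on the age of the frame at time $1$ and on the restarts in $2,\dots,n$. If there are $j$ of them, $Z^n$ consists of $j+1$ independent pieces of frames, which meet at most $n/b+2(j+1)$ blocks in total. Lemma 2 and the subadditivity of $x\mapsto x^\alpha$ give

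$$\Sigma(P_{Z^n})\le16\Big(\sum_{r\ge0}\big(p(1-p)^r\big)^\alpha\Big)(1+16p^\alpha)^n\,4^{n/b}\,\Sigma(\mu)^n.$$

Since $Y^n$ is a function of $n+d-1$ consecutive hidden letters, (13) follows for small $p$ and large $b$. ∎

### D. Proof of Proposition 1 for $\mathcal B(u)$

If $\omega$ is eventually bounded, replace $u$ by a function equal to $x\ln x\ln\ln x$ for large $x$. This shrinks the class and keeps $\tau=\infty$. So we may assume that $\omega$ increases to infinity.

Take a code from Lemma 4 in Appendix C. Its frame has length $n=Nb$, with $\ln n\le b^{1/10}$. For large $b$ we have $(1+2/q)^N-1\le4N/q$. Applying Lemma 1 with $\mathcal A=\mathcal C$ and $\mathcal A'=\mathbb F_q^N$ gives

$$\|G-\mu^n\|\le\frac{4N}{q}e^{-u(3b)}.\tag{17}$$

Next, let $T$ and $T'$ be sets of blocks on opposite sides of a run of $g$ blocks. Every dual word is a sum of dual words of minimal support, each supported within its own support. If a dual word supported in $T\cup T'$ does not annihilate $\mathcal C_T\times\mathcal C_{T'}$, one of these summands must meet both $T$ and $T'$. Lemmas 1 and 4 therefore give

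$$\|G_{T\cup T'}-G_T\times G_{T'}\|\le\frac{4N}{q}e^{-u((g+3)b)}.\tag{18}$$

Given $\eta>0$, choose such frames $G_1,G_2,\dots$, with $b_1$ large and $b_j$ increasing so fast that

$$\sum_jn_j^2q_j^{-\alpha}\le\eta.\tag{19}$$

In Model II, take $\alpha=1/2$ here.

For every *stage* $j$ and every starting time, place an independent copy of $G_j$ on the time axis. Declare each block of each copy *open* independently with probability $1/q_j$. The letter $Z_t$ is read from an open block covering $t$, with priority to the smallest stage and then to the earliest starting time. If no open block covers $t$, then $Z_t$ is an independent letter of law $\mu$. The process $Z$ is stationary.

*Mixing.* Call $t\le0$ the past and $t>m$ the future. Make two replacements.

- If $b_j\le m$, no block of stage $j$ meets both sides. In each of the at most $n_j$ copies that meet both, make the blocks meeting the past independent of those meeting the future. They are separated by $g$ blocks, where $(g+3)b_j\ge m+d$.
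- If $b_j>m$, replace each of the at most $3n_j$ copies that meet $[-b_j,b_j]$ by a memoryless string. Here $3b_j\ge m+d$.

By (17)–(19), the total change in law is at most $\Delta=12\eta e^{-u(m+d)}$.

Now close every block that meets both sides. Such a block has a stage $j$ with $b_j>m$ and lies in $[-b_j,b_j]$. A position that was read from it is now either uncovered or read from a copy of stage at least $j$, and that copy has also been replaced. So closing these blocks does not change the law.

After this step, the past and the future depend on independent variables. Their original joint law is thus within $\Delta$ of a product law, so $\beta_Z(m)\le3\Delta$. Since $\beta_Y(m+d)\le\beta_Z(m)$, the source belongs to $\mathcal B(u)$.

*Probability and entropy.* At most $2nn_i^2$ blocks of stage $i$ meet a window of length $n$. Take $n=n_j$. The probability that all blocks of the stage-$j$ copy occupying $1,\dots,n$ are open, and that no other block meeting this window is open, is at least

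$$q_j^{-N_j}\prod_i(1-1/q_i)^{2nn_i^2}\ge e^{-(1/\sqrt{b_j}+4\eta)n}.$$

With (15), this gives (12) for small $\eta$ and large $b_1$.

In Model I, condition on which of the blocks meeting $1,\dots,n$ are open. Almost surely there are finitely many. Lemma 2 gives, for every $n$,

$$\Sigma(P_{Z^n})\le\Sigma(\mu)^n\prod_i(1+4q_i^{-\alpha})^{2nn_i^2}\le\Sigma(\mu)^ne^{8\eta n}.$$

This yields (13) for small $\eta$. ∎

### E. Proof of the Achievability of Theorems 1–3

Let $n$ be large, $\ell=\lceil\sqrt{\ln n}\rceil$ and $\kappa=\ln k-\ln(1-1/\ell)$. Give each word $z$ with $1\le|z|\le\ell$ the weight

$$\xi(z)=\frac{1}{\ell^4\operatorname{rank}(z)}+e^{-\kappa}\,1\{|z|=1\}.$$

These weights sum to at most $1$. Let $\Lambda(y)$ be the minimum of $\sum_i\ln(1/\xi(z_i))$ over all parsings $y=z_1z_2\cdots$ into such words. Then $\Lambda$ is subadditive under concatenation, and

$$0\le\Lambda(y)\le\kappa|y|,\qquad \Lambda(y)\le\ln\operatorname{rank}(y)+4\ln\ell\quad\text{if }|y|\le\ell.\tag{20}$$

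By Lemma 6 in Appendix E, the Lempel–Ziv code satisfies

$$\ln\frac1{Q_n(y)}\le\Lambda(y)+o(n),\tag{21}$$

uniformly over $y\in\mathcal Y^n$ and over all sources. Since $\kappa\to\ln k$, this settles the case $s=\infty$. Assume $s<\infty$.

Say that a random variable with law $P$ *contains* $(h,t)$ if $P\ge e^{-t}\pi$ for some distribution $\pi$ with $\max\pi\le e^{-h}$. Lemma 5 in Appendix D lists the properties of this notion. Put $\Lambda^*(y)=(\Lambda(y)+\ln P(y))^+$.

**Proposition 2.** Let $s'>s$. There is $\varepsilon_n=o(n)$, depending only on $k$, $s'$, $C$ and the class, such that for all $\gamma$ and all $t\ge0$:

(a) if $\mathbb P[\Lambda(Y^n)\ge\gamma]\ge e^{-t}$, then $Y^n$ contains $(\gamma-s't-\varepsilon_n,\ t+\varepsilon_n)$;

(b) if $\mathbb P[\Lambda^*(Y^n)\ge\gamma]\ge e^{-t}$, then $\gamma\le s't+\varepsilon_n$.

We deduce the upper bounds, letting $s'\downarrow s$ at the end of each argument.

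*Theorem 1.* Split the expectation according to $\lfloor\Lambda(Y^n)\rfloor$. By (21), the cost (1) is at most $\gamma-t/\lambda+o(n)$ for some $\gamma\le\kappa n$ with $\mathbb P[\Lambda(Y^n)\ge\gamma]=e^{-t}$. By (a) and Lemma 5(v),

$$H_\alpha(Y^n)\ge\max\{0,\ \gamma-s't-t/\lambda-o(n)\}.$$

The redundancy is therefore at most

$$\min\{\kappa n-t/\lambda,\ s't\}+o(n)\le\frac{\lambda s'}{1+\lambda s'}\kappa n+o(n).$$

*Theorem 2.* If $\Lambda^*(y)=\gamma>0$, then $P(y)\ge e^{-(\kappa n-\gamma)}$. So (b) gives

$$\max_y\Lambda^*(y)\le\frac{s'}{1+s'}\kappa n+\varepsilon_n.\tag{22}$$

With (21), this settles $\lambda=\infty$. For finite $\lambda$, (b) also gives $\mathbb P[\Lambda^*(Y^n)\ge\gamma]\le e^{-(\gamma-\varepsilon_n)/s'}$. Summing over the integers $\gamma\ge0$ allowed by (22),

$$D_{1+\lambda}(P_{Y^n}\|Q_n)\le\Big(1-\frac1{\lambda s'}\Big)^+\frac{s'}{1+s'}\kappa n+o(n).$$

*Theorem 3.* The rate $\ln k$ always suffices. For $R'>R+s'E$, let $A_n=\{y:Q_n(y)\ge e^{-nR'}\}$, which has rate at most $R'$. Suppose that its error probability is at least $e^{-nE'}$ infinitely often, for some $E'<E$.

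By (21) and (a), $Y^n$ then contains $(n(R'-s'E')-o(n),\ nE'+o(n))$ infinitely often. By Lemma 5(v), every fixed-length code of rate at most $R$ has exponent at most $E'$. So $(R,E)$ is not achievable for this source. ∎

### F. Proof of Proposition 2 for $\Phi(c)$

Cut $Y^n$ into $\lfloor n/\ell\rfloor$ segments of length $\ell$ and a remainder. For segment $j$, let $M_j$ be the least $m\in\{0,\dots,\ell\}$ such that its suffix $W$ of length $\ell-m$ satisfies

$$P(W\mid\text{earlier segments})\le2P(W).\tag{23}$$

The empty suffix always qualifies. Let $H_j=\lfloor\ln\operatorname{rank}(W)\rfloor$ for the suffix selected.

Given the earlier segments, (23) fails with probability at most $2\phi(m)$. Define

$$t(m,h)=\max\big\{cm,\ -\ln\mathbb P[\ln\operatorname{rank}(Y^{\ell-m})\ge h]\big\}.$$

Using the failure of (23) at $m-1$ for the first term, and its validity at $m$ for the second, we get

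$$\mathbb P[M_j=m,\ H_j=h\mid\text{earlier segments}]\le2Ce^{c}e^{-t(m,h)}.\tag{24}$$

By (20), (23) and $P(W)\le e^{-H_j}$,

$$\Lambda(Y^n)\le\sum_j(\kappa M_j+H_j)+o(n),\qquad \Lambda^*(Y^n)\le\kappa\sum_jM_j+o(n).\tag{25}$$

The sequence $(M_j,H_j)_j$ takes $e^{o(n)}$ values. By (24), any event of probability at least $e^{-t}$ therefore includes an outcome whose values $(m_j,h_j)_j$ satisfy

$$\sum_jt_j\le t+o(n),\qquad t_j=t(m_j,h_j).\tag{26}$$

Since $m_j\le t_j/c$ and $\kappa/c\to s$, part (b) follows from (25).

For (a), we have $\gamma\le\sum_j(\kappa m_j+h_j)+o(n)$. Lay out new consecutive windows of lengths $\ell-m_j$, each preceded by a gap of length

$$g_j=\big\lceil(t_j+\ln 2C)/c\big\rceil\ge m_j.$$

Given the earlier windows, the law of window $j$ is within $\frac12e^{-t_j}$ of its stationary law. By Lemma 5(i) and (ii), it contains $(h_j-\ln2,\ t_j+\ln2)$. By Lemma 5(iii) and (26), the windows together contain $(\sum_jh_j-o(n),\ t+o(n))$.

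The windows extend past time $n$ by at most $\sum_j(g_j-m_j)$ letters. By Lemma 5(iv), $Y^n$ contains $(h,\ t+o(n))$ with

$$h=\sum_jh_j-\kappa\sum_j(g_j-m_j)-o(n)\ge\gamma-\kappa\sum_jg_j-o(n)\ge\gamma-\frac\kappa ct-o(n).$$

All the error terms are independent of $\gamma$ and $t$. ∎

### G. Proof of Proposition 2 for $\mathcal B(u)$

Since $s<\infty$, (8) applies. Fix a small $\delta>0$. Let $L_i=2^i\ell$, and let $J$ be the least index with $L_J\ge n$. Put

$$x_i=L_i^{1-\delta},\qquad c_i=\bar u(x_i),\qquad s_i=\kappa\sum_{j=1}^i\frac1{c_j}.$$

For large $n$, the function $\bar u$ increases on $[x_0,\infty)$. Hence, by (7) and (8), for small $\delta$ and large $n$,

$$s_J\le\frac{\kappa}{(1-\delta)\ln2}\int_{x_0}^{x_J}\frac{dx}{u(x)}\le s'.$$

We prove by induction that (a) and (b) hold for every length $L\le L_i$, with $s_i$ in place of $s'$ and an error $r_i$ in place of $\varepsilon_n$. For $i=0$, take $r_0=4\ln\ell$ and use (20) and Lemma 5(i).

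Let $L_{i-1}<L\le L_i$. Let $f$ be either $\Lambda$ or $\Lambda^*$, and suppose that $\mathbb P[f(Y^L)\ge\gamma]\ge e^{-t}$. Set

$$t'=t+\ln\big(4(\kappa L_i+1)\big),\qquad m=\Big\lceil x_i+\frac{t'+2r_{i-1}}{c_i}\Big\rceil.$$

Then $u(m)\ge mc_i\ge u(x_i)+t'+2r_{i-1}$. For large $n$, it follows that

$$\beta(m)\le\tfrac12e^{-t'-2r_{i-1}}.\tag{27}$$

Let $U$ be the first $(L-L_{i-1}-m)^+$ letters of $Y^L$, and $V$ its last $L_{i-1}$ letters. At most $m$ letters are omitted, and $\|P_{UV}-P_U\times P_V\|\le\beta(m)$.

The inequality $P_{UV}(U,V)\le2P(U)P(V)$ fails with probability at most $2\beta(m)\le\frac12e^{-t}$. When it holds,

$$f(Y^L)\le f(U)+f(V)+\kappa m+1.$$

Under $P_U\times P_V$, the event $f(U)+f(V)\ge\gamma-\kappa m-1$ therefore has probability at least $\frac14e^{-t}$.

Split this event according to $\lfloor f(U)\rfloor$, which takes at most $\kappa L_i+1$ values. We obtain numbers with $\gamma_1+\gamma_2=\gamma-\kappa m-2$ and $t_1+t_2\le t'$ such that

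$$\mathbb P[f(U)\ge\gamma_1]=e^{-t_1},\qquad \mathbb P[f(V)\ge\gamma_2]=e^{-t_2}.$$

Put $h=\gamma-\kappa m-2-s_{i-1}t'-2r_{i-1}$, and apply the induction hypothesis to $U$ and $V$.

- For $f=\Lambda^*$, it gives $h\le0$.
- For $f=\Lambda$, it shows that $P_U\times P_V$ contains $(h,\ t'+2r_{i-1})$. By (27) and Lemma 5(ii) and (iv), $Y^L$ contains $(h-\ln2,\ t'+2r_{i-1}+\ln2)$.

Substituting the value of $m$ completes the induction step with

$$r_i=2(1+\kappa/c_i)\,r_{i-1}+Kx_i,$$

where $K$ depends only on $k$, $s'$ and $\delta$. Since $\prod_i(1+\kappa/c_i)\le e^{s'}$,

$$r_J\le e^{s'}2^J\Big(r_0+K\sum_{i\ge1}2^{-i}x_i\Big)=O\Big(\frac n\ell\big(\ln\ell+\ell^{1-\delta}\big)\Big)=o(n).\qquad∎$$

## Appendix A: Two Estimates for Frames

A subscript on a code denotes its projection on a set of coordinates. A set is *free* if the projection on it is onto.

**Lemma 1.** Let $\mathcal A\subset\mathcal A'\subset\mathbb F_q^T$ be linear codes, with $T$ finite. Suppose that every word of $\mathcal A^\perp\setminus\mathcal A'^\perp$ has weight at least $W$. Build one frame from $h_1+h_2$ independent words uniform on cosets $z_j+\mathcal A$, and another from words uniform on $z_j+\mathcal A'$. The distance between their laws is at most

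$$\big((1+2/q)^{|T|}-1\big)e^{-ab(W-1)}.$$

*Proof.* Given the symbols, the blocks are independent, and block $x$ has law

$$\mu'_x+q^{-1}1\{U_x=0\}\big(\delta_{\chi_x(V_x)}-\mu'_x\big).$$

Expand the product and average over the symbols. Index the terms by the set $S\subset T$ on which the second summand is chosen. The term of $S$ depends only on the law of the symbols in $S$, so it is the same for both frames if $\mathcal A_S=\mathcal A'_S$.

Otherwise, let $S_0$ be a maximal subset of $S$ that is free for $\mathcal A$. It is free for $\mathcal A'$, and $\dim\mathcal A'_S>|S_0|$. So for some $x\in S$, the set $S_0\cup\{x\}$ is free for $\mathcal A'$ but not for $\mathcal A$. It supports a word of $\mathcal A^\perp\setminus\mathcal A'^\perp$, whence $|S_0|\ge W-1$.

In either frame, $\mathbb P[U_S=0]\le q^{-h_1|S_0|}\le e^{-ab(W-1)}$. Each of the two terms of $S$ therefore has $\ell_1$ norm at most $(2/q)^{|S|}e^{-ab(W-1)}$. Sum over nonempty $S$ and halve. ∎

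**Lemma 2.** In Model I, if a set $I$ of positions meets $j$ blocks of a frame, then the marginal $G_I$ satisfies $\Sigma(G_I)\le4^j\,\Sigma(\mu)^{|I|}$.

*Proof.* Condition on the set $S$ of flagged blocks among these $j$, and on $V_S$. Let $r=\dim\mathcal C_S$. For a given $S$ there are $q^{h_2r}$ cases, each of probability at most $q^{-(h_1+h_2)r}$. The sum of the $\alpha$th powers of these probabilities is at most

$$\big(q^{h_2(1-\alpha)-h_1\alpha}\big)^r\le\big(k^{\lambda}e^{-a}\big)^{\alpha br}\le1.$$

In each case the flagged blocks are deterministic, so by (14) the conditional law has $\Sigma\le2^j\Sigma(\mu)^{|I|}$. Use the subadditivity of $x\mapsto x^\alpha$, and sum over the $2^j$ sets $S$. ∎

## Appendix B: A Tree Code

Lemmas 3 and 4 use the Gilbert–Varshamov counting argument. A uniform vector in $\mathbb F_q^D$ has weight at most $w$ with probability at most

$$2^Dq^{w-D}.\tag{28}$$

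The first code is the dual of a random convolutional code that has the tree distance property of Schulman [17].

**Lemma 3.** Let $0<\rho_1<\rho<1$, with $\rho B$ an integer. For all large $q$ there are matrices $K_0,K_1,\ldots\in\mathbb F_q^{(1-\rho)B\times B}$ with the following property. Let the checks of period $j$ on $X_1,X_2,\ldots\in\mathbb F_q^B$ be

$$\sum_{i=1}^jK_{j-i}X_i=0.$$

If a linear combination of checks has its last nonzero coefficients in period $j$, then for every $1\le D\le j$ its weight on periods $j-D+1,\dots,j$ exceeds $\rho_1BD$.

*Proof.* Choose the matrices independently and uniformly. Let $z_t$ be the row of coefficients of period $j-t$, so that $z_0\ne0$. The component of the combination in period $j-t$ is $z_0K_t+z_1K_{t-1}+\dots+z_tK_0$.

For $0\le t<D$, these components are independent and uniform. They depend only on $z_0,\dots,z_{D-1}$, and not on $j$. By (28), the property fails with probability at most

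$$\sum_{D\ge1}q^{(1-\rho)BD}\,2^{BD}q^{(\rho_1-1)BD}=\sum_{D\ge1}\big(2q^{\rho_1-\rho}\big)^{BD}<1.\qquad∎$$

The case $D=1$ shows that $K_0$ has full row rank. A uniform codeword can thus be generated one period at a time, with $q^{\rho B}$ equally likely choices at each step.

## Appendix C: A Code with Interval Checks

**Lemma 4.** Suppose that $\omega$ increases to infinity and that $1/(1+a\tau)<\rho<1$. For arbitrarily large multiples $b$ of $d$, with $q=2^{\lfloor\sqrt b\rfloor}$, there are $N$ with $\ln(Nb)\le b^{1/10}$ and a linear code $\mathcal C\subset\mathbb F_q^N$ of dimension at most $\rho N$ with the following property. If a dual word of minimal support has weight $w$ and vanishes on $g\ge0$ consecutive coordinates between two points of its support, then

$$ab(w-1)\ge u((g+3)b).\tag{29}$$

With $g=0$, this applies to every dual word of minimal support.

*Proof.*

*1) Choice of the length.* Write $\sigma(X)=\int_{\ln X}^Xdx/u(x)$. Take $n\to\infty$ with $\sigma(n)\to\sigma>0$, and let $T=\ln\ln n$. The range where $\omega>T^2$ contributes at most $1/T$ to $\sigma(n)$. So for large $n$ there is a largest $X\in[\ln n,n]$ with $\omega(X)\le T^2$. It satisfies $\sigma(X)\ge\sigma(n)-1/T$ and $\omega(X)\le(\ln X)^2$.

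Put $t=\ln X$, and let $b$ be the least multiple of $d$ with $b\ge t^{10}$. Set

$$N=\lfloor X/b\rfloor,\qquad \delta=t^{-4},\qquad w_0=\lceil t^{10}\rceil.$$

All estimates below are for large $t$ along this sequence. By the choice of $X$ and by (8),

$$a\le\bar u(x)\le t^3\quad(b\le x\le Nb),\qquad \liminf\int_{bw_0/\delta}^{Nb}\frac{dx}{u(x)}\ge\sigma.\tag{30}$$

*2) The dimension profile.* Choose $a'\in(0,a)$ and $A$ with $1/\rho<A<1+a'\tau$. Define a convex function $\psi$ by $\psi(0)=0$ and

$$\psi'(w)=\min\Big\{A,\ 1+\frac{a'}{\ln2}\int_{w_0}^{\max\{w,w_0\}}\frac{dz}{z\,\bar u(bz/\delta)}\Big\}.$$

Since $\tau=\sigma/\ln2$, (30) gives $\psi'(w)=A$ for $w\ge\delta N$. The inverse $v=\psi^{-1}$ is concave, equals the identity on $[0,w_0]$, and satisfies

$$v(D)\ge D/A,\qquad v(N)\le N/A+\delta N.$$

Let $w\ge1$. For $z\ge2\delta w$ we have $\psi'(z)-\psi'(z/2)\le a'/\bar u(bw)$. Integrating over $0\le z\le w$,

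$$\psi(w)-2\psi(w/2)\le\frac{a'w}{\bar u(bw)}+2A\delta w.\tag{31}$$

*3) The checks.* At each coordinate start an interval of independent random length, possibly infinite, which is at most $j$ with probability $1-(v(j)-v(j-1))$. Keep the intervals contained in $[1,N]$. All of them are longer than $w_0$.

The number $M(I)$ of these intervals inside an interval $I$ of length $D$ is a sum of $D$ independent indicators, with mean $D-v(D)$. Since $2N^2e^{-2\delta^2w_0}<1$, Hoeffding's inequality lets us fix the intervals so that

$$|M(I)-(D-v(D))|\le\delta D\qquad\text{for every }I.\tag{32}$$

On each kept interval, draw an independent uniform parity check supported there. Consider a combination of checks, with nonzero coefficients, whose intervals have union $I$. It is uniform on $\mathbb F_q^I$. By (28) and (32), the probability that some such combination has weight at most $v(D)-2\delta D$ is at most $(2q^{-\delta})^D\le2^{-w_0}$. A union bound over $I$ lets us fix the checks so that every such combination has weight

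$$w>v(D)-2\delta D\ge\frac{D}{2A}.\tag{33}$$

Any nontrivial combination splits into pieces of this kind on disjoint intervals, so the checks are linearly independent. Let $\mathcal C$ be the code they define. By (32),

$$\dim\mathcal C_I\le v(|I|)+\delta|I|\qquad\text{for every interval }I.\tag{34}$$

In particular, $\dim\mathcal C\le\rho N$.

*4) Minimal dual words.* A dual word of minimal support has only one piece. It therefore satisfies (33) for an interval $I$ of length $D>w_0$.

Removing the run of $g$ zeros splits $I$ into two intervals. The part of the support in each is a proper subset of a minimal support, so it is free. By (34) and concavity,

$$w\le2v\big((D-g)/2\big)+\delta D.\tag{35}$$

The function $\psi$ is increasing and $A$-Lipschitz. Hence (33) and (35) give

$$D\le\psi(w)+2A\delta D,\qquad 2\psi(w/2)\le D-g+A\delta D.$$

Combining these with (31) and $D\le2Aw$,

$$g\le\frac{a'w}{\bar u(bw)}+8A^2\delta w.$$

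Since $w\ge t^{10}/(2A)$, (30) yields

$$(g+3)\,\bar u(bw)\le a'w+\frac{8A^2w}{t}+3t^3\le a(w-1).$$

As $\bar u(bw)\ge a$, we have $g+3\le w$. Therefore $u((g+3)b)\le(g+3)b\,\bar u(bw)\le ab(w-1)$. ∎

## Appendix D: Properties of Containment

**Lemma 5.**

(i) If $\mathbb P[\ln\operatorname{rank}(U)\ge h]\ge e^{-t}$, then $U$ contains $(h,t)$.

(ii) If $P$ contains $(h,t)$ and $\|P-P'\|\le\frac12e^{-t}$, then $P'$ contains $(h-\ln2,\ t+\ln2)$.

(iii) If $U$ contains $(h,t)$ and every conditional law of $V$ given $U$ contains $(h',t')$, then $(U,V)$ contains $(h+h',\ t+t')$.

(iv) If a function of $U$ contains $(h,t)$, so does $U$. If $Y^{n+m}$ contains $(h,t)$, then $Y^n$ contains $(h-m\ln k,\ t)$.

(v) If $U$ contains $(h,t)$, then $H_\alpha(U)\ge h-t/\lambda$, and $\mathbb P[U\notin A]\ge\frac12e^{-t}$ whenever $|A|\le\frac12e^h$.

*Proof.* (i) Let $p$ be the probability of the word of rank $\lceil e^h\rceil$. The measure $\min\{P,p\}$ has mass at least $\max\{e^{-t},e^hp\}$. Normalize it.

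In the remaining parts, let $\pi$ be the distribution in the definition of containment.

(ii) The measure $\min\{P',e^{-t}\pi\}$ has mass at least $\frac12e^{-t}$. Normalize it.

(iii) Multiply $\pi$ by the corresponding conditional distributions.

(iv) For the first claim, extend $\pi$ by the conditional law of $U$ given the function. For the second, take the marginal of $\pi$.

(v) We have $\Sigma(P)\ge e^{-\alpha t}\Sigma(\pi)\ge e^{-\alpha t+(1-\alpha)h}$, and $\pi(A)\le\frac12$. ∎

## Appendix E: The Lempel–Ziv Code

The following is a form of Ziv's inequality [18, Section 13.5].

**Lemma 6.** The Lempel–Ziv code satisfies (21), with an error $O(n/\sqrt{\ln n})$ whose constant depends only on $k$.

*Proof.* Incremental parsing cuts $y\in\mathcal Y^n$ into $M=O(n/\ln n)$ distinct phrases and possibly one remainder. It gives a prefix code on $\mathcal Y^n$ of length at most $M\ln M+O(n/\ln n)$ nats [1], [18]. By Kraft's inequality, this length is at least $\ln(1/Q_n(y))$ for some distribution $Q_n$.

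For a word $z$, define

$$W(z)=e^{-|z|/\ln n}\sum\prod_{i=1}^j\xi(z_i).$$

The sum runs over all factorizations $z=z'z_1\cdots z_jz''$ with $j\ge0$, $1\le|z_i|\le\ell$ and $|z'|,|z''|<\ell$. Since $\sum\xi\le1$,

$$\sum_zW(z)\le k^{2\ell}\sum_{j\ge0}e^{-j/\ln n}\le K,\qquad K=k^{2\ell}(1+\ln n).$$

A parsing that attains $\Lambda(y)$ induces such a factorization of each phrase. So the product of $W$ over the phrases is at least $e^{-n/\ln n-\Lambda(y)}$. Because the phrases are distinct, the inequality of arithmetic and geometric means bounds the same product by $(K/M)^M$. Hence

$$M\ln M\le\Lambda(y)+\frac n{\ln n}+M\ln K=\Lambda(y)+O\Big(\frac{n}{\sqrt{\ln n}}\Big).\qquad∎$$
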